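# Optimal Coherence for Associative Memory via Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory based on sparse recovery stores a subspace by learning linear constraints that annihilate it. Many constraint matrices describe the same subspace, and the learning phase looks for one of smallest mutual coherence. We ask how small that coherence is. For a Gaussian dataset of codimension $m\sim\delta n$ in $\mathbb R^n$, we show that it is asymptotic to $K(\delta^2)$ times the Welch bound, for an explicit function $K$. Equivalently, we find the coherence of an optimally preconditioned Gaussian matrix. The optimum is approached by a well-conditioned basis that can be computed with $O(\log\log n)$ matrix operations. If the network may use different weights in the two directions, the constant becomes $K(\delta)$. Thus the exact price of symmetric weights is to replace $\delta$ by $\delta^2$.

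## 1 Introduction

A neural associative memory learns a set of messages and later recalls one of them from a corrupted copy. In the model of Mazumdar and Rawat [13], the messages span a subspace $\mathcal M=\mathrm{span}(\mathbf A)\subset\mathbb R^n$ of codimension $m$. The edge weights of the network form an $m\times n$ matrix $\mathbf B$ with $\mathbf{BA}=0$, and recall is sparse recovery with $\mathbf B$ as the measurement matrix. Their learning algorithm [13, Algorithm 1] lowers a bound on the coherence of $\mathbf B$ until no such matrix with unit-norm columns is found. The level at which this problem becomes infeasible is not determined there.

The same optimization appears in the preconditioning of dictionaries. Elad [5] proposed lowering the coherence of $\mathbf Q\boldsymbol\Phi$ by a choice of $\mathbf Q$. Chen and Peng [1] called the infimum over invertible $\mathbf Q$ the *essential mutual coherence*, and showed that it is almost always smaller than the coherence of $\boldsymbol\Phi$. Sasmal et al. [19] observed that this nonconvex problem becomes a semidefinite program once unit column norms are imposed. They gave optimality conditions and solved Gaussian instances numerically.

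For a Gaussian $\boldsymbol\Phi$ with $m$ proportional to $n$, the optimum lies between the Welch bound
$$\omega=\sqrt{\frac{n-m}{m(n-1)}}$$
and the coherence $(2+o(1))\sqrt{(\log n)/m}$ of $\boldsymbol\Phi$ itself [6]. We know of no earlier result that determines even its order of growth.

Sharp constants have recently been found for other random semidefinite programs, namely the Lovász theta function [17] and ellipsoid fitting [3, 9, 15]. Their linear constraints are equalities drawn independently. Here there are $\binom n2$ inequalities built from only $n$ vectors, and every one must hold at the scale $n^{-1/2}$.

### 1.1 Results and techniques

Throughout, $\mathbf A$ is an $n\times(n-m)$ matrix with independent standard Gaussian entries, and $m/n\to\delta\in(0,1)$. Let $\xi\sim N(0,1)$. For $\rho\in(0,1)$, define $t$, $\eta$ and $K$ by
$$\Pr(|\xi|>t)=\rho,\qquad \eta=\mathbb E\big[\,|\xi|-t\ \big|\ |\xi|>t\,\big],\qquad K(\rho)=\sqrt{\frac{t}{(1-\rho)\,\eta}}. \tag{1}$$
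Let $\mu^*(\mathcal M)$ be the infimum of the coherence over all matrices $\mathbf B$ with $\mathbf{BA}=0$. We allow any number of rows and any nonzero column norms.

**Theorem 1** (Optimal coherence with symmetric weights)**.** *In probability,*
$$\mu^*(\mathcal M)/\omega\ \longrightarrow\ K(\delta^2).$$
*Moreover, for every $\varepsilon>0$, one can with high probability compute an $m\times n$ matrix $\mathbf B$ with unit-norm columns, null space $\mathcal M$, and coherence at most $(K(\delta^2)+\varepsilon)\omega$. Its $m$ singular values lie between positive constants depending only on $\delta$. The computation uses $O(\log\log n)$ matrix products and a bounded number of matrix factorizations.*

Theorem 1 gives the feasibility threshold in [13, Algorithm 1]. The null space of a Gaussian matrix has the same law as $\mathcal M$, so it also gives the essential mutual coherence of [1]. In particular, the convex restriction in [19] loses nothing asymptotically.

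The network of [13] sends information through $\mathbf B$ in one direction and $\mathbf B^T$ in the other. With separate return weights, $\mathbf B^T\mathbf B$ is replaced by a general matrix $\mathbf W$ with $\mathbf{WA}=0$, as in [10, 20]. The corresponding optimum is
$$\alpha^*(\mathcal M)=\min\Big\{\max_{i\ne j}|W_{ij}|\ :\ \mathbf{WA}=0,\ W_{ii}=1\text{ for all }i\Big\}.$$
By linear programming duality, this is also the best constant in the null-space property of order one.

**Theorem 2** (Optimal coherence with asymmetric weights)**.** *In probability, $\alpha^*(\mathcal M)/\omega\to K(\delta)$.*

The function $K$ is strictly decreasing, because $t/(1-\rho)$ and $1/\eta$ increase with $t$. Hence symmetry always has a cost. At the two ratios simulated in [13], the constants are as follows.

| $\delta$ | symmetric, $K(\delta^2)$ | asymmetric, $K(\delta)$ |
|---|---|---|
| 0.5 | 1.76 | 1.50 |
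| 0.7 | 1.51 | 1.38 |

Both constants tend to $\sqrt{\pi/2}$ as $\delta\to1$, and their ratio tends to $\sqrt2$ as $\delta\to0$.

Theorem 1 is the main result. The problem in Theorem 2 splits into one linear program per row, and its order $n^{-1/2}$ follows from Kashin's theorem [8]. We include it for comparison, since one proof covers both. We treat only Gaussian datasets; the other dataset models of [13] remain open.

The proof has three parts. 1) In Sec. 3, we analyze an iteration that alternates clipping the entries of a matrix with projecting it onto the constraints. It solves the problem in mean square. 2) In Sec. 4, we turn this into an exact solution with a bound on every entry. 3) In Sec. 5, the same iteration supplies a matching dual certificate. Sec. 6 gives the consequence for recall.

Several ideas come from earlier work. Shrinking a Gram matrix and projecting it is the heuristic of [5], and we center the two steps as in orthogonal approximate message passing [12]. Potechin and Xu [17] introduced iterative constructions of optimal semidefinite solutions from freely independent graph matrices, and [3] uses a centered projection like ours. Their nonlinearity acts on eigenvalues, whereas ours acts on entries. Hermite limits for graph polynomials appear in [7], and semicircular limits of entrywise functions appear in [2]. The repeated truncation in Sec. 4 is in the spirit of [11].

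## 2 Definitions and mathematical preliminaries

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator norm, the Frobenius norm and the largest absolute entry. Positive constants $c,C$ depend only on $\delta$ and may change between lines. "With high probability" means with probability tending to one. For an $n\times n$ matrix $\mathbf X$:

- $\mathbf X^\circ=\mathbf X-(\operatorname{tr}\mathbf X/n)\mathbf I$ is its traceless part.
- $f[\mathbf X]$ has zero diagonal and off-diagonal entries $f(\sqrt nX_{ij})/\sqrt n$.
- $\mathrm{soft}_\varepsilon(\mathbf X)$ is obtained by soft thresholding the off-diagonal entries at $\varepsilon/\sqrt n$ and keeping the diagonal.

For sequences of random matrices indexed by $n$, put
$$[\![\mathbf X]\!]^2=\limsup_n\tfrac1n\mathbb E\|\mathbf X\|_F^2,\qquad \langle\mathbf X,\mathbf Y\rangle=\lim_n\tfrac1n\mathbb E\operatorname{tr}(\mathbf X^T\mathbf Y).$$
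We write $\mathbf X\approx\mathbf Y$ if $[\![\mathbf X-\mathbf Y]\!]=0$.

**Definition 1** (Coherence)**.** A matrix $\mathbf B$ with nonzero columns $\mathbf b_i$ has coherence $\mu(\mathbf B)=\max_{i\ne j}|\mathbf b_i^T\mathbf b_j|/(\|\mathbf b_i\|_2\|\mathbf b_j\|_2)$.

Let $\mathbf P$ be the orthogonal projector onto $\mathcal M^\perp$. It is uniform among projectors of rank $m$. Set
$$\mathbf N=\tfrac nm\mathbf P-\mathbf I,\qquad w^2=[\![\mathbf N]\!]^2=\tfrac1\delta-1.$$
Then $\mathbf N$ is traceless and $\sqrt n\,\omega\to w$. We treat both theorems at once with the following notation.

| case | $\mathcal T\mathbf X$ | $\mathcal S\mathbf X$ | $\rho$ |
|---|---|---|---|
| symmetric | $\mathbf{PXP}$ | $\mathbf{NX}+\mathbf{XN}+\mathbf{NXN}$ | $\delta^2$ |
| asymmetric | $\mathbf{XP}$ | $\mathbf{XN}$ | $\delta$ |

The map $\mathcal T$ is an orthogonal projection for the Frobenius inner product. It fixes every admissible $\mathbf B^T\mathbf B$ in the first case and every admissible $\mathbf W$ in the second. For a sequence $\rho_n\to\rho$,
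$$\mathbf X+\mathcal S\mathbf X=\rho_n^{-1}\mathcal T\mathbf X,\qquad \mathcal T\mathbf I=\mathbf P,\qquad \mathcal T\mathbf N=(\tfrac nm-1)\mathbf P. \tag{2}$$
In the symmetric case, all our constructions preserve symmetry.

**Proposition 1** (Concentration)**.** *Let $\mathcal E$ be a set of projectors with $\Pr(\mathcal E)\ge1/2$, and let $\zeta:\mathcal E\to\mathbb R$ be $L$-Lipschitz in the Frobenius norm. Then, for $z>0$,*
$$\Pr\big(\mathcal E\cap\{|\zeta-\mathbb E[\zeta\mid\mathcal E]|>Lz\}\big)\le Ce^{-cnz^2}.$$

When $\mathcal E$ is the whole space, this is concentration on $SO(n)$ [14, Chapter 5]. In general, extend $\zeta$ to the whole space with the same Lipschitz constant. The mean of the extension differs from $\mathbb E[\zeta\mid\mathcal E]$ by at most $CL/\sqrt n$.

We also use the usual net bound. Suppose $\mathbf x,\mathbf y$ range over symmetric convex bodies of dimension at most $d$. Each body has a $1/4$-net of size at most $9^d$ in its own norm, and $\sup|\mathbf x^T\mathbf{Zy}|$ is at most twice the maximum over these nets.

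## 3 Properties of the Gaussian dataset

### 3.1 Two classes of matrices

Our iteration moves between two classes of matrices. Those in the first have asymptotically Gaussian entries. Those in the second behave like Wigner matrices independent of $\mathbf P$, even when they are functions of $\mathbf P$.

**Proposition 2.** *There are linear spaces $\mathcal G,\mathcal F$ of sequences of random matrices, on which $\langle\cdot,\cdot\rangle$ exists, with the following properties. Their members have diagonal part $\approx0$, and their joint laws are invariant under permutation of the coordinates.*

1. *We have $\mathbf N\in\mathcal G$. For $\mathbf X,\mathbf X'\in\mathcal G$, the pair $\sqrt n(X_{12},X'_{12})$ converges in law and in second moments to a centered Gaussian pair with covariances given by $\langle\cdot,\cdot\rangle$.*
2. *Let $\mathbf X\in\mathcal G$ with $[\![\mathbf X]\!]=1$. If $f$ is odd and Lipschitz and $\mathbb E\,\xi f(\xi)=0$, then $f[\mathbf X]\in\mathcal F$.*
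3. *If $\mathbf F\in\mathcal F$, then $\mathcal S\mathbf F\in\mathcal G$, $\langle\mathcal S\mathbf F,\mathbf N\rangle=0$, and $[\![\mathcal S\mathbf F]\!]^2=(\rho^{-1}-1)[\![\mathbf F]\!]^2$.*
4. *If $\mathbf F\in\mathcal F$ is symmetric, the eigenvalues $x_i$ of $\mathbf{PFP}$ satisfy $\frac1n\mathbb E\sum_i\big(|x_i|-2\sqrt\delta\,[\![\mathbf F]\!]\big)_+^2\to0$.*

The proof is in Appendix A.

### 3.2 A solution in mean square

Fix $\lambda\in(1-\rho,1)$, which will eventually tend to $1$. Choose $t_\lambda$ so that $\lambda\Pr(|\xi|<t_\lambda)=1-\rho$, and put
$$g(x)=\lambda\max\{-t_\lambda,\min\{x,t_\lambda\}\},\qquad f(x)=g(x)-(1-\rho)x,\qquad s(x)=x-g(x).$$
Then $f$ is odd and $1$-Lipschitz, $\mathbb E\,\xi f(\xi)=\mathbb Ef'(\xi)=0$, and
$$\theta^2:=\frac{\mathbb Ef'(\xi)^2}{\rho(1-\rho)}=\frac{\lambda-1+\rho}{\rho}<1.$$
Let $\sigma^2=\mathbb Ef(\xi)^2$. The Gaussian Poincaré inequality gives $\sigma^2<\rho(1-\rho)$, so we may define $a,b>0$ by
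$$a^2w^2=(1-\rho)^2-(\rho^{-1}-1)\sigma^2,\qquad b=\frac{\rho aw^2}{1-\rho}. \tag{3}$$
The iteration is
$$\mathbf X_0=\mathbf N/w,\qquad \mathbf F_k=f[\mathbf X_k],\qquad \mathbf X_{k+1}=\frac{a\mathbf N+\mathcal S\mathbf F_k}{1-\rho}. \tag{4}$$

**Proposition 3.** *For each fixed $k$, we have $\mathbf X_k\in\mathcal G$, $\mathbf F_k\in\mathcal F$, $[\![\mathbf X_k]\!]=1$, $[\![\mathbf F_k]\!]=\sigma$, and $[\![\mathbf X_{k+1}-\mathbf X_k]\!]\le2\theta^k$.*

*Proof:* The first four claims follow by induction from Prop. 2 and (3). Let $\xi,\xi'$ be jointly Gaussian and standard, with correlation $r$. If $f_q$ are the orthonormal Hermite coefficients of $f$, then
$$\mathbb E(f(\xi)-f(\xi'))^2=2\sum_qf_q^2(1-r^q)\le2(1-r)\sum_qqf_q^2=\mathbb E(\xi-\xi')^2\;\mathbb Ef'(\xi)^2.$$
Parts 1 and 3 of Prop. 2 therefore give
$$[\![\mathbf X_{k+2}-\mathbf X_{k+1}]\!]^2=\frac{[\![\mathbf F_{k+1}-\mathbf F_k]\!]^2}{\rho(1-\rho)}\le\theta^2[\![\mathbf X_{k+1}-\mathbf X_k]\!]^2.\qquad\square$$

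Our primal and dual candidates are
$$\mathbf G_k=a(\mathbf I+\mathbf N)+\mathbf F_k+\mathcal S\mathbf F_k\ \approx\ a\mathbf I+g[\mathbf X_k]+(1-\rho)(\mathbf X_{k+1}-\mathbf X_k), \tag{5}$$
$$\mathbf Y_k=b\mathbf I-\rho\mathbf X_{k+1}+\mathbf F_k\ \approx\ b\mathbf I-s[\mathbf X_k]-\rho(\mathbf X_{k+1}-\mathbf X_k). \tag{6}$$
By (2), $\mathcal T\mathbf G_k=\mathbf G_k$. Also $\mathcal T\mathcal S\mathbf F_k\approx(\rho^{-1}-1)\mathcal T\mathbf F_k$, so the choice of $b$ gives $\mathcal T\mathbf Y_k\approx0$.

Let $t,\eta$ be as in (1), and put $u=t\eta$. As $\lambda\uparrow1$, we have $\mathbb E|s(\xi)|\to\rho\eta$ and $\mathbb Eg^2=\mathbb E\,\xi g-\mathbb E\,sg\to1-\rho-\rho u$. Hence
$$\sigma^2\to\rho(1-\rho-u),\qquad a^2w^2\to(1-\rho)u.$$
The two candidates then have the same limiting value:
$$\lim_{\lambda\uparrow1}\frac{\lambda t_\lambda}{a}=\lim_{\lambda\uparrow1}\frac{b}{\mathbb E|s(\xi)|}=wK(\rho). \tag{7}$$

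### 3.3 Positivity

In the symmetric case, we need a Gram matrix. By (2) and Prop. 2(4), the eigenvalues of $\mathbf G_k$ on $\mathcal M^\perp$ have vanishing mean square distance from the interval
$$\Lambda=\tfrac a\delta\,[1-\chi_\lambda,\ 1+\chi_\lambda],\qquad \chi_\lambda=\frac{2\sigma}{a\sqrt\delta}.$$
As $\lambda\uparrow1$,
$$\chi_\lambda^2\to\chi^2:=\frac{4(1-\delta^2-u)}{(1+\delta)u}.$$

**Proposition 4.** *For every $\delta\in(0,1)$, we have $\chi<1$.*

This is proved in Appendix B. The margin is small: $\chi$ is about $0.97$ at $\delta=0.3$.

Let $\widetilde{\mathbf G}_k$ be obtained from $\mathbf G_k$ by moving each eigenvalue on $\mathcal M^\perp$ to the nearest point of $\Lambda$. In the asymmetric case, let $\widetilde{\mathbf G}_k=\mathbf G_k$. In both cases,
$$\mathcal T\widetilde{\mathbf G}_k=\widetilde{\mathbf G}_k\approx\mathbf G_k.$$

## 4 Learning the constraints: a bound on every entry

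The error in (5) is small in mean square, but it has Gaussian tails. A fixed number of iterations therefore does not control the largest entry. In this section we remove the exceptional entries while preserving the constraints.

### 4.1 Regular matrices

**Definition 2** (Regularity and sparsity)**.** A set $\mathcal E$ of projectors is *good* if $\Pr(\mathcal E)\ge1/2$ and it is invariant under conjugation by signed permutation matrices. A matrix function $\mathbf Z(\mathbf P)$ is *$L$-regular* on $\mathcal E$ if it commutes with these conjugations and
$$\|\mathbf Z(\mathbf P)-\mathbf Z(\mathbf P')\|_F\le L\|\mathbf P-\mathbf P'\|_F\qquad\text{for all }\mathbf P,\mathbf P'\in\mathcal E.$$
It is *$L$-sparse* on $\mathcal E$ if, in addition, it is traceless and has at most $nL^{-20}$ nonzero entries in each row and column.

By symmetry, the conditional mean of a regular matrix is a multiple of $\mathbf I$. It is zero if the matrix is traceless.

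**Proposition 5.** *Let $\mathbf R$ be traceless and $L$-regular on a good set $\mathcal E$.*

1. *We have $\|\mathbf R\|\le CL$ on $\mathcal E$, outside a set of probability $Ce^{-n}$.*
2. *Outside a set of probability $Cn\exp(-cnz^2\varepsilon^2/L^2)$, the fraction of nonzero entries in each row and column of $\mathrm{soft}_\varepsilon(\mathbf R)$ is, on $\mathcal E$, at most*
$$\tfrac1n+\Pr\big(\sqrt n|R_{12}|>\varepsilon/2\ \big|\ \mathcal E\big)+z.$$

*Proof:* For part 1, apply Prop. 1 to $\mathbf x^T\mathbf{Ry}$ and use the net bound. For part 2, let $\psi$ be zero on $[0,\varepsilon/2]$, one on $[\varepsilon,\infty)$, and linear in between. The function $\frac1n\sum_{j\ne i}\psi(\sqrt n|R_{ij}|)$ is $(2L/\varepsilon)$-Lipschitz. Apply Prop. 1 to it for every row, and likewise for every column. $\square$

Using primes for evaluation at $\mathbf P'$, we have
$$\mathcal S\mathbf Z-\mathcal S'\mathbf Z'=\mathcal S(\mathbf Z-\mathbf Z')+(\mathcal S-\mathcal S')\mathbf Z',\qquad \|(\mathcal S-\mathcal S')\mathbf Z'\|_F\le C\|\mathbf Z'\|\,\|\mathbf P-\mathbf P'\|_F. \tag{8}$$
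Each $\mathbf F_k$ is traceless. Induction with (8) and Prop. 5(1) now shows, for fixed $k$, that
$$\mathbf X_k,\quad g[\mathbf X_k],\quad \widetilde{\mathbf G}_k,\quad \mathbf Y_k-\mathcal T\mathbf Y_k\qquad\text{are $C^{k+1}$-regular} \tag{9}$$
on a good set of probability $1-o(1)$. For $\widetilde{\mathbf G}_k$, note that $\widetilde{\mathbf G}_k-\frac a\delta\mathbf P$ is the Frobenius projection of $\mathbf G_k-\frac a\delta\mathbf P$ onto a fixed operator-norm ball. This projection is $1$-Lipschitz.

### 4.2 Removing a sparse residual

The key observation is that, for sparse $\mathbf Z$, each entry of $\mathcal S\mathbf Z$ has a small Lipschitz constant, although the whole matrix may have a large one.

**Proposition 6.** *There is $L_0=L_0(\delta)$ such that the following holds for large $n$ and $L_0\le L\le n^{1/100}$. Let $\mathbf Z$ be $L$-sparse on a good set of probability at least $3/4$, and let $\mathbf R=-(\mathcal S\mathbf Z)^\circ$. After removing probability at most $1/n$, there remains a good set on which*
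$$\|\mathbf Z\|\le CL^{-3},\qquad \|\mathbf R\|_{\max}\le\frac{L^{-3}\log n}{\sqrt n},\qquad \mathrm{soft}_{1/L}(\mathbf R)\text{ is $L^2$-sparse}.$$

*Proof:* Put $\beta=L^{-10}$. Call a vector in the Euclidean unit ball *flat* if its entries are at most $(\beta n)^{-1/2}$ in absolute value, and *short* if it has at most $\beta n$ nonzero entries. Splitting the coordinates by size writes every vector in the unit ball as a flat vector plus a short one.

The difference $\mathbf Z-\mathbf Z'$ has at most $2nL^{-20}$ nonzero entries in each row and column. Let $\mathbf x,\mathbf y$ be in the unit ball, with one of them flat. Cauchy–Schwarz over the support of $\mathbf Z-\mathbf Z'$ gives
$$|\mathbf x^T(\mathbf Z-\mathbf Z')\mathbf y|\le\sqrt{2L^{-20}/\beta}\;\|\mathbf Z-\mathbf Z'\|_F\le\sqrt2L^{-4}\|\mathbf P-\mathbf P'\|_F. \tag{10}$$
By Prop. 1 and the net bound, $|\mathbf x^T\mathbf{Zy}|\le CL^{-4}$ for all such pairs.

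For pairs of short vectors, the nets over all supports have total size $\exp(Cn\beta\log(e/\beta))$. Hence, for all these pairs,
$$|\mathbf x^T\mathbf{Zy}|\le CL\sqrt{\beta\log(e/\beta)}\le CL^{-3}.$$
Together these bounds give $\|\mathbf Z\|\le CL^{-3}$. The argument for short vectors also applies to $\mathbf N$, which is traceless and $C$-regular. It shows that each row of $\mathbf N$ has Euclidean norm at most $CL^{-4}$ on any set of at most $\beta n$ coordinates. These two conclusions fail with probability at most $Ce^{-\beta n}$. Restrict to the good set $\mathcal E_1$ on which they hold.

On $\mathcal E_1$, each row of $\mathbf N$ is $C$ times a flat vector plus a vector of norm at most $CL^{-4}$. Every entry of $\mathcal S(\mathbf Z-\mathbf Z')$ is a sum of at most three terms $\mathbf x^T(\mathbf Z-\mathbf Z')\mathbf y$, in which one vector is a row of $\mathbf N$ and the other has norm at most $C$. By (10) and $L$-regularity, the entry is at most $CL^{-3}\|\mathbf P-\mathbf P'\|_F$ in absolute value.

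It follows from (8) that, on $\mathcal E_1$, the matrix $\mathbf R$ is $CL$-regular and each of its entries is $CL^{-3}$-Lipschitz. Its conditional mean is zero, so
$$\Pr\big(\sqrt n|R_{ij}|>z\ \big|\ \mathcal E_1\big)\le C\exp(-cL^6z^2). \tag{11}$$
Taking $z=L^{-3}\log n$ and a union bound gives the estimate on $\|\mathbf R\|_{\max}$.

Finally, apply Prop. 5(2) with $\varepsilon=1/L$ and $z=L^{-40}/3$. The failure probability is at most $Cn\exp(-cnL^{-84})=o(1/n)$. By (11), the fraction of nonzero entries in each row and column is at most
$$\tfrac1n+Ce^{-cL^4}+\tfrac13L^{-40}\le L^{-40}.$$
The thresholded matrix is also traceless and $CL$-regular, and $CL\le L^2$. $\square$

**Proposition 7.** *Fix a sufficiently large $L$. Let $\mathbf Z$ be $L$-sparse on a good set of probability $1-o(1)$. With high probability, there is a matrix $\boldsymbol\Delta=\mathcal T\boldsymbol\Delta$ such that*
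$$\mathbf Z-\boldsymbol\Delta=\gamma\mathbf I+\mathbf E,\qquad \|\boldsymbol\Delta\|\le\frac1L,\quad|\gamma|\le\frac1L,\quad\|\mathbf E\|_{\max}\le\frac3{L\sqrt n},$$
*where $\mathbf E$ has zero diagonal.*

*Proof:* Put $\ell_j=L^{2^j}$ and $\mathbf Z_0=\mathbf Z$, and define
$$\boldsymbol\Delta_j=\mathbf Z_j+\mathcal S\mathbf Z_j,\qquad \mathbf R_j=-(\mathcal S\mathbf Z_j)^\circ,\qquad \mathbf Z_{j+1}=\mathrm{soft}_{1/\ell_j}(\mathbf R_j).$$
Let $J=O(\log\log n)$ be the last index with $\ell_J\le n^{1/100}$. Prop. 6 applies successively for $j=0,\dots,J$, with total failure probability $o(1)$. Each $\boldsymbol\Delta_j$ is fixed by $\mathcal T$, and
$$\mathbf Z_j-\boldsymbol\Delta_j=\gamma_j\mathbf I+\mathbf R_j,\qquad \|\boldsymbol\Delta_j\|,\ |\gamma_j|\le C\ell_j^{-3}.$$
Summing gives
$$\mathbf Z-\sum_{j\le J}\boldsymbol\Delta_j=\Big(\sum_{j\le J}\gamma_j\Big)\mathbf I+\sum_{j<J}(\mathbf R_j-\mathbf Z_{j+1})+\mathbf R_J.$$
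The middle sum has zero diagonal and entries at most $2/(L\sqrt n)$. Since $\ell_J>n^{1/200}$, we also have $\|\mathbf R_J\|_{\max}\le n^{-0.51}$.

It remains to cancel the diagonal of $\mathbf R_J$. We find a diagonal matrix $\mathbf D=\mathrm{diag}(\mathbf d)$ such that $\mathcal T\mathbf D$ has that diagonal, has norm $o(1)$, and has off-diagonal entries $o(n^{-1/2})$. Then $\boldsymbol\Delta=\sum_j\boldsymbol\Delta_j+\mathcal T\mathbf D$ has the required properties. By Prop. 1, we may work on the set where $\|\mathbf N\|_{\max}\le(\log n)/\sqrt n$.

In the asymmetric case, take $d_i=(\mathbf R_J)_{ii}/P_{ii}$.

In the symmetric case, we must solve $(\mathbf P\odot\mathbf P)\mathbf d=\mathrm{diag}(\mathbf R_J)$, where $\odot$ is the entrywise product. On our set, $\mathbf N\odot\mathbf N$ is $o(1)$-Lipschitz. By Prop. 1 and the net bound, it is with high probability within $o(1)$ of its conditional mean in operator norm. That mean is a nonnegative multiple of the all-ones matrix plus $o(1)\mathbf I$. Therefore
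$$\mathbf P\odot\mathbf P=(m/n)^2(\mathbf I+2\,\mathbf I\odot\mathbf N+\mathbf N\odot\mathbf N)\succeq(\delta^2-o(1))\mathbf I.$$
Thus $\|\mathbf{PDP}\|\le\|\mathbf d\|_2\le Cn^{-0.01}$. For $i\ne j$,
$$|(\mathbf{PDP})_{ij}|\le\|\mathbf d\|_2\Big(\sum_lP_{il}^2P_{lj}^2\Big)^{1/2}\le Cn^{-0.01}\frac{\log n}{\sqrt n}.\qquad\square$$

### 4.3 The learning algorithm

*Proof of the upper bounds in Theorems 1 and 2:* Fix $\lambda$ close to $1$ and a small $\varepsilon>0$. Write
$$\widetilde{\mathbf G}_k-a\mathbf I-g[\mathbf X_k]=\gamma'\mathbf I+\mathbf R,\qquad \operatorname{tr}\mathbf R=0,$$
and let $\mathbf Z=\mathrm{soft}_\varepsilon(\mathbf R)$. By (5) and Props. 2 and 3, $\gamma'\to0$ in probability, and $\sqrt nR_{12}$ tends to a centered Gaussian of variance at most $4\theta^{2k}$.

By (9), $\mathbf R$ and $\mathbf Z$ are $L$-regular with $L=C^{k+1}$, where we take $C\ge2$. By Prop. 5(2), with high probability the fraction of nonzero entries in each row and column of $\mathbf Z$ is at most
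$$2\exp(-\varepsilon^2\theta^{-2k}/32)+o(1).$$
The first term decreases doubly exponentially in $k$, while $L$ grows only exponentially. So we can fix $k$ large enough that $\mathbf Z$ is $L$-sparse, Prop. 7 applies, and $1/L\le\varepsilon$. Set
$$\mathbf H=\widetilde{\mathbf G}_k-\boldsymbol\Delta=(a+\gamma'+\gamma)\mathbf I+g[\mathbf X_k]+(\mathbf R-\mathbf Z)+\mathbf E.$$
Then $\mathcal T\mathbf H=\mathbf H$. With high probability, its diagonal is constant and within $2\varepsilon$ of $a$, and its other entries are at most $(\lambda t_\lambda+4\varepsilon)/\sqrt n$ in absolute value. Let $\mathbf W$ be $\mathbf H$ divided by its diagonal value. By (7), we can choose $\lambda$ and $\varepsilon$ so that $\sqrt n\max_{i\ne j}|W_{ij}|$ exceeds $wK(\rho)$ by as little as we wish. This proves the upper bound in Theorem 2.

In the symmetric case, the eigenvalues of $\mathbf H$ on $\mathcal M^\perp$ are within $\varepsilon$ of $\Lambda$. By Prop. 4, for $\lambda$ close to $1$ and $\varepsilon$ small, those of $\mathbf W$ lie in $[(1-\chi)/(2\delta),\,2/\delta]$. Hence $\mathbf W=\mathbf B^T\mathbf B$ for an $m\times n$ matrix $\mathbf B$ with all the properties stated in Theorem 1.

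The construction uses a fixed number of steps of (4) and $O(\log\log n)$ steps in Prop. 7. Factorizations are needed only for $\mathbf P$, $\widetilde{\mathbf G}_k$, $\mathbf d$ and $\mathbf B$. $\square$

## 5 Optimality of the learned constraints

*Proof of the lower bounds in Theorems 1 and 2:* Fix $\lambda$ and $k$, and let $\mathbf Y=\mathbf Y_k-\mathcal T\mathbf Y_k$. Then $\mathcal T\mathbf Y=0$ exactly, and $\mathbf Y\approx\mathbf Y_k$. By (6), Props. 2 and 3, and permutation invariance,
$$\mathbb E(Y_{11}-b)^2\to0,\qquad \limsup_n\sqrt n\,\mathbb E|Y_{12}|\le\mathbb E|s(\xi)|+2\theta^k.$$
By (9), the functions $Y_{ii}$ and $n^{-1/2}\sum_{j\ne i}|Y_{ij}|$ have Lipschitz constants independent of $n$ on a good set of probability $1-o(1)$. Prop. 1 and a union bound show that, with high probability, for all $i$,
$$Y_{ii}\ge b-o(1),\qquad \sum_{j\ne i}|Y_{ij}|\le\sqrt n\,\big(\mathbb E|s(\xi)|+2\theta^k+o(1)\big). \tag{12}$$

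In the symmetric case, take any $\mathbf B$ with $\mathbf{BA}=0$ and column norms $d_i>0$. Since $\mathcal T$ fixes $\mathbf B^T\mathbf B$, we have $\operatorname{tr}(\mathbf Y\mathbf B^T\mathbf B)=0$. Using $2d_id_j\le d_i^2+d_j^2$ and the symmetry of $\mathbf Y$,
$$\sum_iY_{ii}d_i^2\le\mu(\mathbf B)\sum_{i\ne j}|Y_{ij}|d_id_j\le\mu(\mathbf B)\sum_id_i^2\sum_{j\ne i}|Y_{ij}|.$$
Thus (12) gives, simultaneously for all such $\mathbf B$,
$$\sqrt n\,\mu(\mathbf B)\ge\frac{b}{\mathbb E|s(\xi)|+2\theta^k}-o(1).$$
In the asymmetric case, $\operatorname{tr}(\mathbf Y^T\mathbf W)=0$ gives the same bound for $\sqrt n\max_{i\ne j}|W_{ij}|$. Let $k\to\infty$ and then $\lambda\uparrow1$, and apply (7). $\square$

## 6 Consequence for the recall phase

We recall the standard argument linking coherence to iterative soft thresholding (cf. [10]). Let $\mathbf{WA}=0$, where $\mathbf W$ has unit diagonal and other entries at most $\mu$ in absolute value. Let $\mathbf y=\mathbf x+\mathbf e$, where $\mathbf x\in\mathcal M$ and $\mathbf e$ has at most $d$ nonzero entries, each bounded by $M$. Start from $\mathbf e^0=0$, and obtain $\mathbf e^{j+1}$ by soft thresholding
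$$\mathbf e^j+\mathbf W(\mathbf y-\mathbf e^j)=\mathbf e+(\mathbf I-\mathbf W)(\mathbf e^j-\mathbf e)$$
at the level $d\mu M(2d\mu)^j$. By induction, $\mathbf e^j$ is supported within the support of $\mathbf e$, and $\|\mathbf e^j-\mathbf e\|_\infty\le M(2d\mu)^j$.

Recall therefore succeeds when $2d\mu<1$. To leading order, this is also the coherence condition for basis pursuit [4]. By Theorem 1, the largest number of adversarial errors that this condition certifies for a symmetric network is
$$\frac{1+o(1)}{2K(\delta^2)}\sqrt{\frac{\delta n}{1-\delta}}.$$
An unoptimized Gaussian constraint matrix certifies only order $\sqrt{n/\log n}$. These are limits of the coherence certificate, and actual recovery can succeed beyond them.

## A Proof of Prop. 2

Let $\mathbf J$ be a GOE matrix with off-diagonal variance $1/n$. By orthogonal invariance, we may realize $\mathbf P$ as the spectral projector of $\mathbf J$ for its $m$ eigenvalues of largest modulus.

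### A.1 Graph matrices

We define simple graphs with two ordered terminals recursively.

- The single edge $e$ is a *link*.
- Two or more links joined in series form a *chain*.
- Two or more chains joined in parallel form a *bundle*, which is again a link.

A *shape* is a link or a chain. Every vertex of a shape lies on a path between the terminals. Consequently, bundles are 2-connected. In a chain, the terminals are nonadjacent and the interior vertices induce a nonempty connected graph.

Let $\tau^T$ be the shape $\tau$ with its terminals exchanged. Let $\mathrm{iso}(\tau,\tau')$ count the isomorphisms that preserve the ordered terminals. Define
$$\mathbf M_\tau(i,j)=n^{-(|V(\tau)|-1)/2}\sum_\phi\ \prod_{xy\in E(\tau)}\sqrt n\,J_{\phi(x)\phi(y)}.$$
The sum is over injective labelings $\phi:V(\tau)\to\{1,\dots,n\}$ sending the terminals to $i,j$. Thus $\mathbf M_\tau$ has zero diagonal and transpose $\mathbf M_{\tau^T}$.

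**Lemma 1** (Entries)**.** *Let $\tau_1,\dots,\tau_k$ be chains or bundles, each regarded as a parallel family of one or more chains. Then*
$$\lim_n\mathbb E\prod_l\sqrt n\,\mathbf M_{\tau_l}(1,2)=\sum_\pi\prod_{\{\tau,\tau'\}\in\pi}\mathrm{iso}(\tau,\tau'),$$
*where $\pi$ runs over the pairings of these chains with no pair inside one $\tau_l$.*

*Proof:* If there are $v$ interior vertices in total, the normalization is $n^{-v/2}$. In a term with nonzero expectation, every edge of the image is covered at least twice. Since each $\tau_l$ is labeled injectively, every interior label is then used at least twice. So only labelings that use each interior label exactly twice contribute in the limit.

In such a labeling, each interior vertex $x$ has a twin $x'$ in a different $\tau_l$. An interior edge $xy$ can be covered again only by $x'y'$. An edge from $x$ to a terminal can be covered again only by an edge from $x'$ to the corresponding terminal. Interiors of chains are connected, so the twin map pairs the chains by isomorphisms. Each such pattern has $(1+o(1))n^{v/2}$ labelings, each of expectation one. $\square$

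**Lemma 2** (Traces)**.** *Let $\tau_1,\dots,\tau_k$ be shapes, each regarded as a series of one or more links. Then*
$$\lim_n\tfrac1n\mathbb E\operatorname{tr}(\mathbf M_{\tau_1}\cdots\mathbf M_{\tau_k})=\sum_\pi\prod_{\{\tau,\tau'\}\in\pi}\mathrm{iso}(\tau^T,\tau'),$$
*where $\pi$ runs over the noncrossing pairings of the cyclically ordered links with no pair inside one $\tau_l$.*

*Proof:* Both sides vanish for $k=1$. Otherwise, join the shapes into a ring with $p$ links and $v$ vertices. The normalization is $n^{-1-v/2}$. Consider a labeling with nonzero expectation and $d$ distinct labels. Its image graph $\Gamma$ is connected, and each edge of $\Gamma$ is covered by at least two links.

Let $S_x$ be the set of links using the label $x$. Then $\sum_x|S_x|=v+p$. List the labels so that each one after the first is adjacent in $\Gamma$ to an earlier one. For each such label $x$, at least two links of $S_x$ have been met earlier. Hence
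$$p\le\sum_x|S_x|-2(d-1),\qquad\text{that is,}\qquad d\le1+v/2.$$
Only equality contributes in the limit. In that case, in *every* such listing, each label after the first has exactly two links that were met earlier.

Starting a listing with a given edge shows that this edge is covered by exactly two links. This pair of links is constant around every cycle of $\Gamma$. Indeed, if it changed at a vertex $x$, we could list the cycle with $x$ last, and $x$ would have at least three earlier links.

Each link is an edge or is 2-connected, and any two edges of a 2-connected graph lie on a common cycle. So all edges of a link have the same partner link. The links are therefore paired, partners have equal images, and these images are the blocks of $\Gamma$.

The incidence graph between the vertices and blocks of $\Gamma$ is a tree. The ring traces a closed walk in this tree, passing through each block twice, each time between distinct labels. A closed walk crosses every edge of a tree equally often in the two directions. Hence the second passage through a block reverses the first. Thus partners are identified by an isomorphism that exchanges the terminals, and the pairing is noncrossing.

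Conversely, gluing along a noncrossing pairing with such isomorphisms gives a tree of blocks with $1+v/2$ labels, in which every edge is covered twice. This labeling is injective on $\tau_l$ exactly when no two links of $\tau_l$ are paired. Each such pattern contributes one. $\square$

### A.2 The four properties

Among permutation-equivariant sequences of matrix functions of $\mathbf J$, let $\mathcal G$ be the $[\![\cdot]\!]$-closure of the span of the chain matrices. Let $\mathcal F$ be the corresponding closure for bundles. Inner products exist by Lemma 2, and diagonal parts are $\approx0$.

We first approximate $\mathbf N$. For even $q$, use the seminorm $\limsup_n(\frac1n\mathbb E\operatorname{tr}|\mathbf X|^q)^{1/q}$, which we call the $q$-norm. By Lemma 2, every graph matrix has finite $q$-norm.

Let $U_j$ be the orthonormal polynomials of the semicircle law, and let $e^j$ be the path with $j$ edges. The integral of a product of the $U_j$ counts the noncrossing pairings with no pair inside one factor. Comparing with Lemma 2 shows that $U_j(\mathbf M_e)-\mathbf M_{e^j}$ has $q$-norm zero. The same holds for $U_j(\mathbf J)-\mathbf M_{e^j}$, since the diagonal of $\mathbf J$ is negligible.

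Choose $x_0$ so that $\{|x|>x_0\}$ has semicircle mass $\delta$. The function $\delta^{-1}\mathbf 1(|x|>x_0)-1$ is even and has mean zero. It is therefore an $L^q$-limit of combinations of $U_2,U_4,\dots$. By Wigner's theorem,
$$\mathbf N\text{ is a limit, in each $q$-norm, of combinations of }\mathbf M_{e^2},\mathbf M_{e^4},\dots \tag{13}$$

*Part 1.* By (13), $\mathbf N\in\mathcal G$. For chains, Lemma 1 is the moment formula of a centered Gaussian family with covariance $\mathrm{iso}$. This proves the claim for finite combinations, and approximation in mean square extends it to $\mathcal G$.

*Part 2.* Lemma 1 also says that the entry of a bundle has the limiting joint moments of the Wick product of the Gaussians attached to its chains. The $q$-th Wick power of a standard Gaussian is the Hermite polynomial $\mathrm{He}_q$. So, for a finite combination $\mathbf X'=\sum c_\tau\mathbf M_\tau$ of chains with $[\![\mathbf X']\!]=1$, and for $q\ge2$,
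$$\mathrm{He}_q[\mathbf X']\approx\sum_{\tau_1,\dots,\tau_q}c_{\tau_1}\cdots c_{\tau_q}\mathbf M_{\tau_1\|\cdots\|\tau_q}\in\mathcal F,$$
where $\|$ denotes parallel joining. The function $f$ is a Gaussian $L^2$-limit of combinations $p$ of $\mathrm{He}_3,\mathrm{He}_5,\dots$, and
$$[\![f[\mathbf X]-p[\mathbf X']]\!]\le\mathrm{Lip}(f)\,[\![\mathbf X-\mathbf X']\!]+\big(\mathbb E(f(\xi)-p(\xi))^2\big)^{1/2}.$$
Hence $f[\mathbf X]\in\mathcal F$.

*Part 3.* For a bundle $\tau$ and $i,j\ge0$, with $\mathbf M_{e^0}=\mathbf I$, we claim that
$$\mathbf M_{e^i}\mathbf M_\tau\mathbf M_{e^j}\approx\mathbf M_{e^i\tau e^j}.$$
Expand the squared norm of the difference by Lemma 2. A noncrossing pairing with a pair inside the word $e^i\tau e^j$ must pair two neighbors in that word. Such a pair either lies in one path, which is forbidden, or joins $e$ to $\tau$, which has weight zero. All terms of the expansion therefore count the same pairings, and they cancel.

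For $i+j\ge1$, the shape $e^i\tau e^j$ is a chain. By Lemma 2, its matrix is orthogonal to every path matrix, and
$$\langle\mathbf M_{e^i\tau e^j},\mathbf M_{e^{i'}\tau'e^{j'}}\rangle=\mathbf 1(i=i',\,j=j')\,\langle\mathbf M_\tau,\mathbf M_{\tau'}\rangle.$$
Since $\|\mathbf N\|\le C$, it suffices to treat a finite combination $\mathbf F$ of bundles. By (13) and Hölder's inequality, $\mathbf{NF}$, $\mathbf{FN}$ and $\mathbf{NFN}$ belong to $\mathcal G$. They are orthogonal to one another and to $\mathbf N$, and their squared norms are $w^2$, $w^2$ and $w^4$ times $[\![\mathbf F]\!]^2$. The claim follows from $1+w^2=1/\delta$.

*Part 4.* First let $\mathbf F$ be a symmetric finite combination of bundles. By Lemma 2, the joint moments of $\mathbf M_e$ and $\mathbf F$ tend to those of two free semicircular elements. By (13), the moments of $\mathbf{PFP}$ then tend to those of a semicircular element of variance $[\![\mathbf F]\!]^2$ compressed by a free projection of trace $\delta$. On the range of that projection, the compression is semicircular of variance $\delta[\![\mathbf F]\!]^2$ [16, Lecture 14].

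Thus, with $r=2\sqrt\delta\,[\![\mathbf F]\!]$, the limiting moment of order $2q$ is at most $r^{2q}$. For $r'>r$, use $(|x|-r')_+^2\le x^{2q}/(r')^{2q-2}$. Letting $q\to\infty$ and then $r'\downarrow r$ proves the claim for such $\mathbf F$. Every symmetric member of $\mathcal F$ is a limit of symmetric finite combinations, so the Hoffman–Wielandt inequality gives the general case. $\square$

## B Proof of Prop. 4

Regard $\delta=\Pr(|\xi|>t)^{1/2}$, $\eta$ and $u=t\eta$ as functions of $t>0$. We must show that
$$u(t)>v(t):=V(\delta(t)),\qquad V(\delta)=\frac{4(1-\delta^2)}{5+\delta}.$$
Let $\varphi$ be the Gaussian density, and let $h=t+\eta=\varphi(t)/\Pr(\xi>t)$. The function $h$ is convex [18].

Let $Y>0$ have density proportional to $e^{-ty-y^2/2}$. Then $\eta=\mathbb EY$, and integration by parts gives $u=1-\mathbb EY^2$. So $\eta$ decreases and $u$ increases. Since $\mathbb E(Y-\eta)^3=h''\ge0$, we also have
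$$u''=-\mathrm{Var}\big((Y-\eta)^2\big)-2\eta\,\mathbb E(Y-\eta)^3\le0.$$

On $[0,1]$, we have $-4/3\le V'\le0$ and $V''\ge-1.54$. Differentiating $\delta$ gives
$$(\delta')^2=\varphi h/2,\qquad \delta''=|\delta'|(t-\eta)/2.$$
Now $h\le t+0.8$, and the maxima of $\varphi,t\varphi,t^2\varphi,t^3\varphi$ are below $0.4,\ 0.243,\ 0.294,\ 0.463$. It follows that $(\delta')^2\le0.29$ and $\delta''\le0.3$. Hence $v''\ge-1$ and $(u-v)''\le1$.

On an interval of length $1/4$, the function $u-v$ is therefore at least its smaller endpoint value minus $1/128$. Values of the normal distribution give the following bounds.

| $t$ | 0.5 | 0.75 | 1 | 1.25 | 1.5 | 1.75 | 2 | 2.25 | 2.5 |
|---|---|---|---|---|---|---|---|---|---|
| $u\ge$ | .320 | .434 | .525 | .598 | .658 | .706 | .746 | .779 | .806 |
| $v\le$ | .265 | .386 | .491 | .578 | .646 | .697 | .733 | .757 | .773 |

Every gap is at least $0.009>1/128$, which proves the claim on $[0.5,2.5]$. For $t\le0.5$,
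$$u\ge t\,\eta(0.5)\ge0.64\,t>\tfrac45\sqrt{2/\pi}\;t\ge v.$$
For $t\ge2.5$, we have $u>4/5\ge v$. $\square$
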